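# Feed-Forward Neural Oscillators Cannot Replace Feedback Cheaply over Long Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanthaler, Rusch and Mishra proved that multi-layer neural oscillators, which have no feedback between neurons, are universal. In particular, they can imitate networks of mutually coupled oscillators. We bound the number of neurons that this takes, for the activation functions $\tanh$ and $\sin$. For a generic symmetrically coupled network of $m\ge3$ oscillators, a fixed small error, uniformly over bounded Lipschitz inputs on $[0,T]$, requires at least $c\,T^{1-2/m}/\log^3T$ neurons, whatever the weights. Conversely, $O(T+\log\log(1/\epsilon))$ neurons approximate any fixed neural oscillator to accuracy $\epsilon$ on any compact set of inputs. Thus the exponent of $T$ in the upper bound cannot be lowered. The double logarithm is also necessary, up to a triple-logarithmic factor, already for two oscillators. The lower bounds combine the simultaneous steering of many states with Gromov's waist inequality.

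## 1 Introduction

Oscillator-based learning systems come in two kinds. In CoRNN [2] and in physical networks of pendula [5], the oscillators act on each other. In UnICORNN [3] and oscillatory state-space models [4], independent oscillators are stacked in layers, and information travels in one direction.

Lanthaler, Rusch and Mishra [1] placed both kinds in the framework of *neural oscillators*. They proved that the feed-forward, or *multi-layer*, kind already approximates every causal continuous operator on compact sets of inputs. They also showed how an ordering of the masses turns mutually coupled pendula into a feed-forward system, to leading order. Feedback is therefore unnecessary for universality.

Can feedback be removed at a small cost in size? There is some reason to hope so, since $T$ steps of any finite automaton can be simulated with $O(\log T)$ feed-forward layers [8]. Moreover, the usual dimension argument for lower bounds [12] gives only a constant here, because a network of $m$ oscillators remembers just $2m$ numbers.

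Earlier work does not settle the question. Huang et al. [6] prove upper bounds for neural oscillators, including widths $O(\epsilon^{-2})$ for stable second-order systems of Barron type, by a construction that uses feedback. Krener [7] studies exact cascade decompositions of control systems. Obstructions for diagonal state-space models are known under a complexity conjecture [9] or at finite precision [10]. Closest to our question, Heo et al. [11] prove an error lower bound for one layer with commuting linear dynamics, and show that stacking such layers reduces the error doubly exponentially on short intervals. We know of no lower bound that grows with $T$ for nonlinear oscillators of unrestricted depth and weights.

Our contributions, for the activation functions $\tanh$ and $\sin$, are as follows.

- We prove that imitating a generic symmetric network of $m\ge3$ oscillators on $[0,T]$, to a fixed small accuracy over bounded Lipschitz inputs, takes at least $c\,T^{1-2/m}/\log^3T$ feed-forward neurons. The bound allows skip connections, damping and nonlinear read-outs.
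- We construct multi-layer oscillators of size $O(T+\log\log(1/\epsilon))$ for every fixed neural oscillator. By the first result, no smaller power of $T$ works for all targets.
- We prove that at least $c\log\log(1/\epsilon)/\log\log\log(1/\epsilon)$ neurons are needed on a fixed interval, even for a generic symmetric pair of oscillators.

## 2 Neural Oscillators and Cascades

**Neural oscillators.** Following [1], a neural oscillator maps an input $u:[0,T]\to\mathbb R^p$ to an output $z$ through
$$\ddot y=\sigma(Wy+Vu+b),\qquad y(0)=\dot y(0)=0,\qquad z=Ay+c. \tag{2.1}$$
A multi-layer neural oscillator is the special case
$$y^0=u,\qquad \ddot y^\ell=\sigma(w^\ell\odot y^\ell+V^\ell y^{\ell-1}+b^\ell)\quad(1\le\ell\le L),\qquad z=Ay^L+c, \tag{2.2}$$
with $y^\ell\in\mathbb R^{m_\ell}$ starting from rest. Its size is $N=m_1+\dots+m_L$.

**Cascades.** Our lower bounds use only the triangular structure of (2.2). A *cascade* of $N\ge1$ blocks of dimension $s$ is a system
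$$\dot X_k=F_k(t,X_1,\dots,X_k,u),\qquad X_k\in\mathbb R^s,\qquad z=Z(t,X_1,\dots,X_N,u), \tag{2.3}$$
with a fixed initial state. The $F_k$ are continuous and locally Lipschitz in the state, and solutions are assumed to exist on $[0,T]$ for all inputs considered. The read-out $Z$ is an arbitrary function.

### 2.1 Examples

**Feed-forward oscillators.** A multi-layer oscillator of size $N$ is a cascade of $N$ blocks with $s=2$. So is a bank of $N$ harmonic oscillators with a nonlinear read-out, as in the Fundamental Lemma of [1]. Inserting static neural networks between the layers does not change $N$.

**Networks with short-range feedback.** Suppose that each strongly connected component of the coupling graph in (2.1) has at most $j$ neurons. Then the network is a cascade with $s=2j$, after padding the smaller blocks.

## 3 The Cost of Removing Feedback

### 3.1 Setting

**Input signals.** Let $C_0([0,T];\mathbb R^p)$ be the space of continuous signals vanishing at $0$. For the lower bounds we use the compact set of scalar inputs
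$$K_T=\{u\in C_0([0,T];\mathbb R):\ \|u\|_{L^\infty}\le1,\ \operatorname{Lip}(u)\le1\}.$$

**Operators of interest.** Call $W\in\mathbb R^{m\times m}$ *non-degenerate* if it is symmetric and invertible, $W_{11}\ne0$, and $e_1,We_1,\dots,W^{m-1}e_1$ span $\mathbb R^m$. Such matrices are open and dense among the symmetric ones. Our target is the neural oscillator
$$\ddot y=\sigma(Wy+ue_1),\qquad y(0)=\dot y(0)=0,\qquad \Phi_W(u)=y_1. \tag{3.1}$$

One example is $W=-(I+\Delta)$, with $\Delta$ the Laplacian of a path. For $\sigma=\sin$ and smooth $u$, the angles $\theta=Wy+ue_1$ then obey $\ddot\theta=-(I+\Delta)\sin\theta+\ddot u\,e_1$. This is the simplified Frenkel–Kontorova model of [1, 5], with equal masses and forcing at one end.

### 3.2 Main Theorems

**Theorem 3.1 (Lower bounds).** Let $\sigma\in\{\tanh,\sin\}$ and let $W\in\mathbb R^{m\times m}$ be non-degenerate. There are $c,\epsilon_0>0$, depending only on $W$ and $\sigma$, with the following property. Let $T\ge2$ and $0<\epsilon\le\epsilon_0$, and suppose that a cascade of $N$ blocks of dimension $s$ satisfies
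$$\sup_{t\in[0,T]}|\Phi_W(u)(t)-z(t)|\le\epsilon\qquad\text{for all }u\in K_T.$$

(i) If $s<m$, then
$$N\ge c\,\frac{T^{(m-s)/(m-s+2)}}{\log^3T}.$$

(ii) If $s<2m$, then
$$N\ge c\,\frac{\log\log(1/\epsilon)}{\log\log\log(1/\epsilon)}.$$

For multi-layer neural oscillators, (i) gives $N\ge c\,T^{1-2/m}/\log^3T$ when $m\ge3$, and (ii) applies when $m\ge2$.

**Theorem 3.2 (Upper bound).** Let $\sigma\in\{\tanh,\sin\}$, and let $\Phi$ be the operator defined by any neural oscillator (2.1). There is a constant $C$, depending only on this oscillator, with the following property. For all $T\ge1$, $0<\epsilon<1/3$ and compact $K\subset C_0([0,T];\mathbb R^p)$, some multi-layer oscillator (2.2) with the same $\sigma$ and
$$m_\ell\le C,\qquad L\le C\big(T+\log\log(1/\epsilon)\big)$$
approximates $\Phi$ within $\epsilon$, uniformly in $t\in[0,T]$ and $u\in K$.

Given $\beta<1$, take $m\ge3$ with $1-2/m>\beta$. Theorem 3.1 then shows that the size in Theorem 3.2 cannot be reduced to $O(T^\beta)$, even at fixed accuracy.

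### 3.3 Outline of the Proof

The proofs are in the Supplementary Material (**SM**). For the lower bounds, put $d=2m$ and $x=(\theta,v)=(Wy+ue_1,\dot y)\in\mathbb R^d$, and regard $a=\dot u$ as the *control*. Then (3.1) becomes
$$\dot x=f(x)+ag,\qquad f(\theta,v)=(Wv,\sigma(\theta)),\qquad g=(e_1,0). \tag{3.2}$$
Controls are measurable with $|a|\le1$, and $a*a'$ denotes concatenation. The constants $c,C>0$ depend only on the target and may change from line to line.

**One control steers many states independently.** Qualitative results of this kind are known as ensemble controllability [13, 14]. We need the following quantitative form for (3.2), proved in **SM** A.2.

**Lemma 3.3.** There is a constant $C_0$ with the following property. Let $n\ge3$ and $0<\rho\le\exp(-C_0n\log^2n)$. Let $x_1,\dots,x_M$ have norm at most $\rho$ and mutual distances at least $\rho/n$. Put $r=\rho^{C_0n\log n}$.

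Then there are points $\bar x_i$ of norm at most $2\rho$, and a time $\tau\le\rho$, such that for any $x_1',\dots,x_M'$ with $|x_i'-\bar x_i|\le r$, a single control of duration $\tau$ takes each $x_i$ to $x_i'$. This control depends continuously, in $L^\infty$, on $(x_1',\dots,x_M')$.

**One more block loses track of the target.** Say that controls *agree up to level $k$* if they have the same duration and produce the same final values of $u,X_1,\dots,X_k$. Appending a common control preserves this property.

Suppose that $M$ histories agree up to level $k$. The first $k$ blocks cannot tell which history occurred, so their memory is shared among all $M$ possibilities. Block $k+1$ may know the history, but it holds only $s$ numbers. The next lemma, proved in **SM** A.3, makes this precise.

**Lemma 3.4.** Let $0\le k<N$, $D>s$ and $M\ge sN$ be integers, and let $a^1,\dots,a^M$ agree up to level $k$. Let $a_\xi$, with $\xi=(\xi_1,\dots,\xi_M)\in([0,1]^D)^M$, be a continuous family of controls of one duration. Assume that each $a^i*a_\xi$ generates an initial part of an input in $K_T$.

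Then for every $n\ge1$ there are an index $i$ and a set $\Xi$ of at least
$$27^{-D}\,n^{D-s-sN/M}$$
parameters such that the components $\xi_i$, $\xi\in\Xi$, have mutual distances at least $1/n$, and the controls $a^i*a_\xi$, $\xi\in\Xi$, agree up to level $k+1$.

**Small differences can be recentred, observed and magnified.** A *loop* is a control that takes $(x,u)=(0,0)$ back to $(0,0)$ while keeping $|u|\le1/2$. The following is proved in **SM** A.4.

**Lemma 3.5.**

(a) For $0<\tau\le1$, every $(x,u)$ of norm at most $c\tau^C$ can be reached from $(0,0)$, and steered to $(0,0)$, in time $\tau$ with $|a|\le1/4$.

(b) Start from two states with $|x|,|x'|\le c$ and the same $u$, and apply $a=0$. The outputs differ by at least $c|x-x'|$ at some time in $[0,1/2]$.

(c) Some loop has a flow map $\Pi:\mathbb R^d\to\mathbb R^d$ for which $0$ is a hyperbolic fixed point with $m$ unstable directions.

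**Combining the ingredients.** We defeat one block per round, in a manner reminiscent of pointer-chasing arguments [17]. Each round starts with $M\approx N$ histories and steers their target states independently. Lemma 3.4, with $D=m$, produces about $n^{m-s}$ new histories, so $n\approx N^{1/(m-s)}$ suffices to continue. Magnifying their differences takes time $\log(1/r)\approx n^2$. Up to logarithms, the whole cascade has therefore lost track by time $N^{1+2/(m-s)}$. The details are in **SM** A.5.

**A bounded number of oscillators can multiply and integrate.** For the upper bound, a *signal* is a continuous map from $K$ to continuous functions on $[0,T]$. It is *regular* if it is continuous into $C^1$ and its value at $t=0$ does not depend on $u$.

An operation on signals is *cheap* if multi-layer oscillators of bounded size perform it to every accuracy, uniformly on $K$. The size may depend on the dimensions of the signals, but not on the accuracy, $T$, $K$ or any numerical parameter. Write $\mathcal Ih(t)=\int_0^th$.

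**Lemma 3.6.** On regular signals, affine combinations, products, $\sigma$, $\sigma'$ and $\mathcal I$ are cheap. For $\lambda>0$, so is the passage from $u$ to the regular signal
$$u_\lambda(t)=\lambda\int_0^te^{-\lambda(t-\tau)}u(\tau)\,d\tau.$$

In **SM** B we use these operations to run $O(T)$ Picard steps, followed by a quadratically convergent Newton iteration. The iteration updates a fundamental matrix together with its inverse, a device used for power series in [18].

## 4 Discussion

Multi-layer and general neural oscillators approximate the same operators [1], but at very different sizes. A fixed network with feedback can force every feed-forward imitation to grow almost linearly with the time horizon. Larger weights, other activation functions and nonlinear read-outs do not help. Nor does feedback inside groups of bounded size, since the exponent in Theorem 3.1(i) tends to $1$ as $m\to\infty$ for each fixed $s$. For physical networks, the exactly triangular limit of the mass ordering in [1] is subject to the same bound.

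Some gaps remain. We have identified the best exponent of $T$ over all targets, but not the exponent of an individual target. Part (i) says nothing about multi-layer oscillators when $m=2$. The bounds in $\epsilon$ differ by a factor $\log\log\log(1/\epsilon)$.

The lower bounds concern worst-case inputs, and part (i) uses inputs that amplify small differences. They do not address average errors or strongly damped targets. Finally, Theorem 3.2 counts neurons only, and we give no bound on its weights.

---

# Supplementary Material

## A Proof of Theorem 3.1

We use the inverse function theorem in the following form.

**(IFT)** Let $E$ be a $C^2$ map between Euclidean spaces of equal dimension. Suppose that $\|DE(0)^{-1}\|\le1/\varsigma$ and that $\|D^2E\|\le B$ on the ball of radius $\varsigma/(2B)$ about $0$. Then $E$ has a continuous right inverse, with values in that ball, on the ball of radius $\varsigma^2/(4B)$ about $E(0)$.

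### A.1 Brackets at the rest state

For a function $h(\theta,v)$, let $\vec h=(\partial_vh,-\partial_\theta h)=\mathcal J\nabla h$, where $\mathcal J$ is orthogonal. Put $\{h,h'\}=\vec h\cdot\nabla h'$. The map $h\mapsto\vec h$ takes Poisson brackets to Lie brackets. The fields $f$ and $g$ have the Hamiltonians
$$H=\tfrac12v^TWv-\sum_i\int_0^{\theta_i}\sigma\qquad\text{and}\qquad v_1.$$

Write $f_a=f+ag$. A *word* of length $j\ge1$ is a vector field
$$\operatorname{ad}f_{a_1}\cdots\operatorname{ad}f_{a_j}\,g,\qquad a_i\in\{0,\tfrac12\}.$$
The words span the derived algebra of the Lie algebra generated by $f$ and $g$. Let $\mathcal L$ be the space of functions whose Hamiltonian fields lie in this span. It contains the constants, and it is closed under brackets with $H$, with $v_1$ and with its own elements.

Let $\mathcal L_\nu$ consist of the homogeneous polynomials $\varphi$ of degree $\nu$ such that some $h\in\mathcal L$ equals $\varphi+O(|x|^{\nu+1})$.

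**Lemma A.1.** For $\nu=1,2,3$, the space $\mathcal L_\nu$ contains all homogeneous polynomials of degree $\nu$.

*Proof.* Each $\mathcal L_\nu$ is invariant under brackets with $\mathcal L_2$ and with the quadratic part $H_2=\frac12v^TWv-\frac12|\theta|^2$ of $H$. In particular, it is invariant under the linear flow of $H_2$. The space $\mathcal L$ contains
$$\{H,v_1\}=\sigma(\theta_1),\qquad\{v_1,\sigma(\theta_1)\}=\sigma'(\theta_1),\qquad\{\{H,\sigma(\theta_1)\},\sigma'(\theta_1)\}=W_{11}(\sigma'\sigma'')(\theta_1).$$

The first identity gives $\theta_1\in\mathcal L_1$. Repeated brackets with $H_2$ give $(W^j\theta)_1$ and $(W^{j+1}v)_1$ for all $j\ge0$, and these span all linear forms by non-degeneracy. Hence so do the images $\zeta_t$ of $\theta_1$ under the flow of $H_2$.

Since $\sigma''(0)=0\ne\sigma'''(0)$, the second identity gives $\theta_1^2\in\mathcal L_2$. Thus $\mathcal L_2$ contains every $\zeta_t^2$, and also
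$$\{\zeta_t^2,\zeta_{t'}^2\}=4\{\zeta_t,\zeta_{t'}\}\,\zeta_t\zeta_{t'}.$$
The number $\{\zeta_t,\zeta_{t'}\}$ is analytic in $(t,t')$ and not identically zero. By continuity, all products $\zeta_t\zeta_{t'}$ lie in $\mathcal L_2$, and they span the quadratic forms.

Finally, $(\sigma'\sigma''-\sigma'''(0)\sigma)(\theta_1)$ has leading term $4\theta_1^3$ for $\tanh$ and $\frac12\theta_1^3$ for $\sin$. So $\theta_1^3\in\mathcal L_3$. The quadratic forms generate the symplectic group, which acts transitively on nonzero linear forms. Hence $\mathcal L_3$ contains all cubes of linear forms, and these span the cubics. ∎

### A.2 Proof of Lemma 3.3

A volume comparison gives $M\le(3n)^d$. Step 1 introduces an integer $\kappa$ of order $n\log n$. We choose $C_0$ last, so that each of the finitely many factors of the form $\kappa^{C\kappa}$ below is at most $\rho^{-1/10}$. Fixed powers of $M$ and $n$ are bounded by such factors.

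In Steps 1 and 2 we assume only that
$$|x_i|\le2\rho,\qquad|x_i-x_{i'}|\ge\rho/(2n)\quad(i\ne i'), \tag{A.1}$$
and we fix vectors $\lambda_1,\dots,\lambda_M\in\mathbb R^d$ with $\max_i|\lambda_i|=1$.

**Step 1: (A short word detects $\lambda$.)** We find a word $Y$ of length $j\le C\kappa$ with
$$\Big|\sum_i\lambda_i\cdot Y(x_i)\Big|\ge\rho^\kappa. \tag{A.2}$$

Assume $|\lambda_1|=1$. Put $\hat x_i=x_i/(2\rho)$ and $\Lambda(\varphi)=\sum_i\lambda_i\cdot\vec\varphi(\hat x_i)$. A rescaled Chebyshev polynomial $\chi$ of degree $l$ satisfies $\chi(0)=1$ and $|\chi|\le2e^{-l/(4n)}$ on $[1/(16n^2),4]$. Take $l=\lceil Cn\log n\rceil$. By Markov's inequality, $|\chi|+8|\chi'|\le1/(2M)$ on this interval. The polynomial
$$\varphi(x)=\langle\mathcal J^T\lambda_1,x-\hat x_1\rangle\,\chi(|x-\hat x_1|^2),$$
of degree $\kappa:=2l+1$, therefore satisfies $\Lambda(\varphi)\ge1/2$.

Since $|\chi|\le1$ on $[1,4]$, the absolute values of the coefficients of $\varphi$ sum to at most $C^\kappa$. By polarization, a monomial of degree $\nu$ is a combination of $\nu$-th powers of unit linear forms, with absolute coefficient sum at most $\nu^\nu/\nu!\le e^\nu$. So there are a unit linear form $\zeta$ and $1\le\nu\le\kappa$ with
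$$|\Lambda(\zeta^\nu)|\ge C^{-\kappa}.$$

Choose a unit linear form $\zeta'$ with $\{\zeta',\zeta\}=1$. By Lemma A.1, there are $h_1,h_3\in\mathcal L$ with leading terms $\zeta$ and $\zeta^2\zeta'$. We may take them to be bounded combinations of a fixed finite subset of $\mathcal L$. Since $\{\zeta^2\zeta',\zeta^i\}=i\zeta^{i+1}$,
$$h:=\frac{\{h_3,\cdot\}^{\nu-1}h_1}{(\nu-1)!}=\zeta^\nu+O(|x|^{\nu+1}).$$

The operator $\operatorname{ad}\vec h_3$ is a noncommutative polynomial in $\operatorname{ad}f_0$ and $\operatorname{ad}f_{1/2}$, with bounded degree and coefficients. Hence $\vec h$ is a combination of words of length at most $C\kappa$, with absolute coefficient sum at most $C^\kappa$.

Cauchy estimates on nested balls bound a word of length $j$ by $(Cj)^j$ on a fixed complex ball about $0$. By the Schwarz lemma, $\vec h(x)$ differs from the Hamiltonian field of $\zeta^\nu$ by at most $\kappa^{C\kappa}|x|^\nu$. Thus
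$$\Big|\sum_i\lambda_i\cdot\vec h(x_i)\Big|\ge(2\rho)^{\nu-1}\big(C^{-\kappa}-\kappa^{C\kappa}\rho\big)\ge\tfrac12C^{-\kappa}\rho^{\kappa-1}.$$
One of the words in $\vec h$ therefore satisfies (A.2).

**Step 2: (A short control detects $\lambda$.)** Write $Y=\operatorname{ad}f_{a_1}\cdots\operatorname{ad}f_{a_j}g$. Let $\phi$ be the flow map of the control that takes the values $a_1,\dots,a_j$ for the successive durations $t_1,\dots,t_j$, and put
$$\Psi(t_1,\dots,t_j)=\sum_i\lambda_i\cdot D\phi(x_i)^{-1}g.$$
This function is holomorphic and bounded by $CM$ on the polydisc of radius $c/\kappa$. Differentiating a pull-back along a flow gives a Lie bracket, so $\partial_{t_1}\cdots\partial_{t_j}\Psi(0)=\sum_i\lambda_i\cdot Y(x_i)$. Hence
$$\psi(t)=t^{-j}\sum_{\omega\in\{0,1\}^j}(-1)^{j-|\omega|}\,\Psi(t\omega)$$
is holomorphic and bounded by $\kappa^{C\kappa}$ for $|t|\le c/\kappa$, and $|\psi(0)|\ge\rho^\kappa$.

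Cauchy's estimate for $\psi^{(\kappa)}$ bounds the $\kappa$-th forward difference:
$$\Big|\sum_{i=0}^\kappa(-1)^i\binom\kappa i\psi(i\rho^2)\Big|\le\kappa^{C\kappa}\rho^{2\kappa}\le\tfrac12\rho^\kappa.$$
So $|\psi(i\rho^2)|\ge2^{-\kappa-1}\rho^\kappa$ for some $1\le i\le\kappa$. Taking the largest term in $\psi(i\rho^2)$, we obtain a control with values in $\{0,\frac12\}$ and duration at most $C\kappa^2\rho^2$ for which
$$\Big|\sum_i\lambda_i\cdot D\phi(x_i)^{-1}g\Big|\ge\rho^{C_1\kappa}. \tag{A.3}$$

**Step 3: (One control detects every direction.)** We now concatenate such controls, starting from the given points $x_i$. Let $\phi_t$ be the resulting flow, and put
$$\mathbf b(t)=\big(D\phi_t(x_i)^{-1}g\big)_{i\le M}\in\mathbb R^{dM},\qquad\tau=\rho^{3/2},\qquad\eta=\rho^{(C_1+1)\kappa}.$$
For $t\le\tau$, the points $\phi_t(x_i)$ satisfy (A.1), and $D\phi_t$ and its inverse have norm at most $2$.

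Suppose the control is defined up to time $t\le\tau$, and let $\mu\in\mathbb R^{dM}$ be a unit vector. Apply (A.3) at the points $\phi_t(x_i)$, with $\lambda_i$ proportional to $D\phi_t(x_i)^{-T}\mu_i$. This extends the control to a time $t'$ with
$$|\mu\cdot\mathbf b(t')|\ge\rho^{C_1\kappa}/(2\sqrt M)\ge\eta.$$

We choose the vectors $\mu$ by a determinant argument familiar from linear bandits [19]. Start with $G=\eta^2I$. While $G$ has a unit eigenvector $\mu$ with eigenvalue below $2\eta^2$, extend the control for this $\mu$ and add $\mathbf b(t')\mathbf b(t')^T$ to $G$. Each extension multiplies $\det G$ by $1+\mathbf b^TG^{-1}\mathbf b\ge3/2$. Since $|\mathbf b|^2\le4M$, after $S$ extensions we have
$$(3/2)^S\eta^{2dM}\le(1+4MS)^{dM}.$$
Thus $S\le CM\log(1/\eta)$, and the elapsed time never exceeds $CM\kappa^3\rho^2\log(1/\rho)\le\tau/2$.

When the process stops, $G\ge2\eta^2I$. So every unit vector $\mu$ satisfies $|\mu\cdot\mathbf b(t)|\ge\eta/\sqrt S\ge\eta^2$ at some $t\le\tau/2$.

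**Step 4: (Conclusion.)** Extend the control by zero to $[0,\tau]$, call it $\bar a$, and put $\bar x_i=\phi_\tau(x_i)$. The function $\mathbf b$ has Lipschitz constant at most $C\sqrt M\le1/(2\eta)$. So $|\mu\cdot\mathbf b|\ge\eta^2/2$ on an interval of length $\eta^3$, and
$$\mathcal G:=\int_0^\tau\mathbf b\,\mathbf b^T\,dt\ge\tfrac14\eta^7I.$$

For $\alpha\in\mathbb R^{dM}$, let $E(\alpha)$ be the list of the $M$ end points under the control $\bar a+\alpha\cdot\mathbf b$. The variational equations give $DE(0)=\operatorname{diag}(D\phi_\tau(x_i))\,\mathcal G$ and $\|D^2E\|\le CM^{3/2}$.

Apply (IFT) with $\varsigma=\eta^8$ and $B=1/\eta$. We obtain a continuous right inverse on the ball of radius $\eta^{17}/4$ about $(\bar x_i)_i$. It satisfies $|\alpha|\le\eta^9$, so the controls are bounded by $1$. The ball contains the product of the balls of radius $\eta^{18}$ about the $\bar x_i$, and $\eta^{18}\ge r$ when $C_0$ is large. ∎

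### A.3 Proof of Lemma 3.4

We use Gromov's Gaussian waist inequality [15]; see also [16]. Let $\gamma_Q$ be the standard Gaussian measure and $B^Q$ the unit ball in $\mathbb R^Q$.

> If $1\le Q'\le Q$, every continuous map $\mathbb R^Q\to\mathbb R^{Q'}$ has a fibre $\mathcal F$ with $\gamma_Q(\mathcal F+\delta B^Q)\ge\gamma_{Q'}(\delta B^{Q'})$ for all $\delta>0$.

The coordinatewise Gaussian distribution function is $1$-Lipschitz and takes $\gamma_Q$ to Lebesgue measure on $(0,1)^Q$. As in [16], it follows that every continuous map $[0,1]^Q\to\mathbb R^{Q'}$ has a fibre with
$$\operatorname{vol}(\mathcal F+\delta B^Q)\ge\gamma_{Q'}(\delta B^{Q'}). \tag{A.4}$$

**Step 1: (The memory map.)** After $a^i*a_\xi$, the values of $u,X_1,\dots,X_k$ do not depend on $i$. Let $X_{k+1}^i$ be the value of the next block. The map
$$\xi\mapsto(u,X_1,\dots,X_k,X_{k+1}^1,\dots,X_{k+1}^M)$$
is continuous, from a cube of dimension $Q=DM$ to a space of dimension
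$$Q'=1+sk+sM\le sN+sM\le Q.$$
Choose a fibre $\mathcal F$ as in (A.4), and take $\delta=\sqrt Q/n$. The ball $\delta B^{Q'}$ contains $[-1/n,1/n]^{Q'}$, so the right side of (A.4) is at least $(3n)^{-Q'}$.

**Step 2: (Counting.)** In each of the $M$ projections of $\mathcal F$ to $[0,1]^D$, choose a maximal $1/n$-separated set. Let $R$ be the largest of their cardinalities. Then $\mathcal F$ is covered by $R^M$ balls of radius $\sqrt M/n\le\delta$. Since $\operatorname{vol}B^Q\le(2\pi e/Q)^{Q/2}$,
$$(3n)^{-Q'}\le R^M\operatorname{vol}(2\delta B^Q)\le R^M(9/n)^Q.$$
Hence $R\ge27^{-D}n^{D-Q'/M}\ge27^{-D}n^{D-s-sN/M}$. Let $i$ be an index at which $R$ is attained, and let $\Xi\subset\mathcal F$ contain one preimage of each of the $R$ points. ∎

### A.4 Proof of Lemma 3.5

**(a)** In the coordinates $(y,\dot y,u)$, the linearization at rest is $\ddot y=Wy+ue_1$, $\dot u=a$. It is controllable because $e_1$ is cyclic for $W$. The determinant of its Gramian on $[0,\tau]$ is analytic in $\tau$ and positive for $\tau>0$. So the Gramian is at least $c\tau^CI$ for $\tau\le1$. Apply (IFT) as in Step 4 of A.2, about the zero control, forwards and backwards in time.

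**(b)** The output is $e_1^TW^{-1}(\theta-ue_1)$, and the term in $u$ cancels in the difference. The map from the initial state to $e_1^TW^{-1}\theta(\cdot)\in C([0,\frac12])$ is $C^1$. Its derivative at $0$ is injective: if $\ddot\theta=W\theta$ and $e_1^TW^{-1}\theta\equiv0$, then cyclicity gives $\theta(0)=0$ and $Wv(0)=\dot\theta(0)=0$. The estimate follows on a small ball.

**(c)** We use two known theorems.

- If a family of analytic vector fields generates a Lie algebra of full rank at a point, then for every $\delta>0$ the set reachable from that point in time at most $\delta$ has nonempty interior [20].
- Every Zariski-dense subsemigroup of a connected semisimple real algebraic group contains a loxodromic element [21, Chapter 6]. In $\mathrm{Sp}_{2m}(\mathbb R)$, such an element has $m$ eigenvalues of modulus greater than $1$ and $m$ of modulus less than $1$.

Adjoin to (3.2) the equations $\dot u=a$ and $\dot F=Df(x)F$, with $F\in\mathrm{Sp}_{2m}(\mathbb R)$. At $(x,u,F)=(0,0,I)$, a word $Y$ lifts to $(Y(0),0,DY(0))$, and $g$ lifts to $(g,1,0)$. By Lemma A.1 for $\nu=1,2$, these vectors span the tangent space.

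So the set reachable in a short time with $a\in\{0,\frac12\}$ has interior. In particular, one small pair $(x,u)$ is reached together with an open set of matrices $F$. Append a fixed control from (a) that returns this pair to $(0,0)$. The resulting controls are loops.

The Jacobians of loops at $0$ therefore form a semigroup with nonempty interior in $\mathrm{Sp}_{2m}(\mathbb R)$. It is Zariski dense, and a loxodromic element gives $\Pi$. ∎

### A.5 Proof of Theorem 3.1

**Step 1: (Parameters.)** Take $D=m$ for (i) and $D=2m$ for (ii). With a large constant $C_2$, put
$$n=\big\lceil(C_2N\log2N)^{1/(D-s)}\big\rceil\ge8,\qquad M=\lceil sN\log n\rceil.$$
Then $sN/M\le1/\log n\le1/2$, and
$$27^{-D}n^{D-s-sN/M}\ge\tfrac13\,27^{-D}n^{D-s}\ge M. \tag{A.5}$$

We fix a bi-Lipschitz map $\iota:[0,1]^D\to\mathbb R^d$ with $\iota(0)=0$ and $\operatorname{Lip}(\iota)\le1/\sqrt D$, whose image lies in the ball of Lemma 3.5(b). For (ii), it is a small multiple of the identity. For (i), it parametrizes a small piece of the unstable manifold of $\Pi$, so that
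$$|\Pi^{-j}\iota(\xi)|\le Ce^{-cj}\qquad(j\ge0). \tag{A.6}$$

Choose $n_1=\lceil Cn\rceil$ so that $\xi\mapsto\iota(\rho\xi)$ takes $1/n$-separated sets to $\rho/n_1$-separated sets for all $\rho\le1$. Put $\rho_0=\exp(-C_3n_1\log^2n_1)$, with $C_3\ge C_0$. Since $N\le n^D$, we may choose $C_3$ so that $N\rho_0\le1/8$ and Lemma 3.5(a) applies to all states of norm at most $2\rho_0$ with the time $\tau_0=1/(8N)$.

A *bundle of level $k$ and scale $\rho$* is a list of $M$ controls that agree up to level $k$ and take the target from rest to the states $\iota(\rho\xi)$, where $\xi$ runs through $M$ points of $[0,1]^D$ at mutual distances at least $1/n$. Since $M\le n^D$, Lemma 3.5(a) gives a bundle of level $0$ and scale $\rho_0$, with duration $\tau_0$ and final value $u=0$.

**Step 2: (One round.)** Take a bundle $a^1,\dots,a^M$ of level $k<N$ and scale $\rho\le\rho_0$. Lemma 3.3, with $n_1$ in place of $n$, gives centres $\bar x_i$ and the radius $r=\rho^{C_0n_1\log n_1}$.

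For each $i$, Lemma 3.5(a) gives a *return control* of duration $\tau_0$ and integral zero that takes $\bar x_i$ to $0$. Its flow map $R_i$ is bi-Lipschitz with constant $C$. Suppose that $j\ge0$ and $0<\rho'\le1$ satisfy
$$C\,|\Pi^{-j}\iota(\rho'\xi)|\le r\qquad\text{for all }\xi\in[0,1]^D. \tag{A.7}$$
Then Lemma 3.3 provides a continuous family $a_\xi$, $\xi\in([0,1]^D)^M$, that takes the $i$-th state to
$$R_i^{-1}\Pi^{-j}\iota(\rho'\xi_i)\qquad\text{for every }i.$$

Apply Lemma 3.4 to this family. By (A.5), there are an index $i$ and $M$ parameters $\xi$, with $1/n$-separated components $\xi_i$, for which the controls $a^i*a_\xi$ agree up to level $k+1$. Append to all of them the $i$-th return control and $j$ copies of the loop. The final target states are $\iota(\rho'\xi_i)$. We have obtained a bundle of level $k+1$ and scale $\rho'$, in additional time at most $\rho+\tau_0+Cj$.

All inputs used in up to $N$ rounds satisfy $|u|\le1$. Indeed, the controls $a_\xi$ change $u$ by at most $N\rho_0\le1/8$ in total, while every other piece has integral zero and excursions at most $1/2$. Thus, as long as the total duration is at most $T$, these inputs extend by a constant to elements of $K_T$.

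**Step 3: (Proof of (i).)** Use $\rho'=\rho_0$ in the first $N-1$ rounds and $\rho'=1$ in the last. By (A.6), condition (A.7) holds in every round with
$$j\le C\log(1/r)\le Cn^2\log^3n.$$

In the last round, apply Lemma 3.4 with the constant $n_0=(2\cdot27^D)^2$ in place of $n$. Since $D-s-sN/M\ge1/2$, it yields at least two controls. They agree up to level $N$, and their target states are at distance at least $c/n_0$.

Continue both with $a=0$ for time $1/2$. The outputs of the cascade coincide. By Lemma 3.5(b), those of the target differ at some time by at least a positive constant, and we take $\epsilon_0$ smaller than half of it. This contradicts the assumed accuracy if the construction fits into $[0,T]$. Therefore
$$T\le CNn^2\log^3n\le C\big(N\log^32N\big)^{1+2/(m-s)}.$$
If $N\le T$, then $\log2N\le2\log T$, and (i) follows. If $N>T$, then (i) is immediate.

**Step 4: (Proof of (ii).)** Use $j=0$ and $\rho'=r/C$ in every round. The $N$ rounds end by time $\tau_0+N(\rho_0+\tau_0)\le1/2$. Each round multiplies $\log(1/\rho)$ by at most $Cn^2$, so the final scale $\rho_N$ satisfies
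$$\log(1/\rho_N)\le(Cn^2)^{N+1}.$$
Two controls in the final bundle agree up to level $N$ and have target states at distance at least $\rho_N/n_1$. Lemma 3.5(b) gives $2\epsilon\ge c\rho_N/n_1$. Hence
$$\log\log(1/\epsilon)\le CN\log2N,$$
which implies (ii) once $\epsilon_0$ is small enough. ∎

## B Proof of Theorem 3.2

### B.1 Proof of Lemma 3.6

Approximations can be composed, and their depths add. Indeed, an affine read-out can be absorbed into the next layer, and each multi-layer oscillator is Lipschitz in the uniform norm. We therefore choose the weights of the last operation first, and then make the preceding ones accurate enough. Only the exact signals need to be regular.

**Step 1: (Linear oscillators and copies.)** For any real $w$, the solution of $\ddot y=\sigma(wy+\delta h)$ satisfies $y/\delta\to Y$ as $\delta\to0$, where $\ddot Y=wY+h$ and both start from rest. The convergence is uniform for bounded $h$, by Gronwall's inequality. This is the rescaling of [1, Lemma 3.6].

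So one neuron approximates $\mathcal I^2h$, and one neuron approximates
$$\mathcal H_\omega h(t)=\omega\int_0^t\sin(\omega(t-\tau))\,h(\tau)\,d\tau.$$
If $h$ is regular and $h(0)=0$, then
$$\mathcal H_\omega h(t)=h(t)-\int_0^t\cos(\omega(t-\tau))\,\dot h(\tau)\,d\tau\longrightarrow h(t)\qquad(\omega\to\infty).$$
The convergence is uniform in $t$ and $u$ by the Riemann–Lebesgue lemma, since the functions $\dot h$ form a compact set. Biases take care of a nonzero $h(0)$. Thus one layer copies regular signals, which lets us carry them past other operations.

**Step 2: (Second derivatives.)** The harmonic oscillator equation gives $\mathcal H_\omega\mathcal I^2h=\mathcal I^2h-\omega^{-2}\mathcal H_\omega h$. For regular $h$ with $h(0)=0$, it follows that
$$\tfrac43\omega^2(\mathcal H_{2\omega}-\mathcal H_\omega)\mathcal I^2h=\tfrac43\mathcal H_\omega h-\tfrac13\mathcal H_{2\omega}h\longrightarrow h.$$
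So two neurons recover such an $h$ from $\mathcal I^2h$.

**Step 3: (Pointwise operations.)** As in [1, Lemma 3.8], two neurons with $w=0$ produce $\mathcal I^2[\sigma(h)-\sigma(h(0))]$. Step 2 then gives $\sigma(h)$. Squares, and hence products, follow from
$$h^2=\lim_{\delta\to0}\frac{\sigma(1+\delta h)-2\sigma(1)+\sigma(1-\delta h)}{\delta^2\sigma''(1)}.$$
The derivative $\sigma'$ equals $1-\sigma^2$ for $\tanh$ and $\sigma(\cdot+\pi/2)$ for $\sin$.

**Step 4: (A clock and an integrator.)** Put $\psi(t)=\sigma(t^2)-\sigma(4t^2)$. The improper integral $\gamma=\int_0^\infty\psi$ exists and is nonzero: it is negative for $\tanh$ and equals $\frac12\sqrt{\pi/8}$ for $\sin$. From $t^2=2\,\mathcal I^21$, two neurons with $w=0$ produce
$$\mu\,\mathcal I^2[\psi(\mu\,\cdot)](t)=\int_0^t\Big(\int_0^{\mu\tau}\psi\Big)d\tau,$$
which tends to $\gamma t$ uniformly on $[0,T]$ as $\mu\to\infty$. So the signal $t$ is cheap. Now
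$$\mathcal I^2(\mathcal Ih)=\tfrac12\big(t\,\mathcal I^2h-\mathcal I^2(th)\big),$$
and Step 2 gives $\mathcal Ih$.

**Step 5: (Smoothing the input.)** The first layer produces the regular signal $\mathcal I^2u$. Step 1 with $w=\lambda^2$ and constant forcing gives $\cosh\lambda t$. An integration gives $\sinh\lambda t$, and hence $e^{\pm\lambda t}$. Since convolutions commute,
$$\mathcal I^2u_\lambda=\lambda e^{-\lambda t}\,\mathcal I\big(e^{\lambda t}\,\mathcal I^2u\big).$$
The signal $u_\lambda$ is regular and vanishes at $0$, so Step 2 recovers it. ∎

### B.2 Proof of Theorem 3.2

In this section let $x=(y,\dot y)$, and write (2.1) as $\dot x=f(x,u)$. The first and second derivatives of $f$ are bounded, and so is $f(0,u)$. Put $J(x)=\partial_xf(x,u_\lambda)$.

We maintain regular signals $u_\lambda,x,\dot x,P,\dot P,Q$, with $x(0)=0$. Here $x$ is an approximate solution, $P$ an approximate fundamental matrix, and $Q$ an approximate inverse of $P$. Their defects are
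$$E_1=f(x,u_\lambda)-\dot x,\qquad E_2=J(x)P-\dot P,\qquad E_3=I-PQ.$$
Let $\eta$ be the largest of their uniform norms over $t$ and $u$.

**Step 1: (Picard iteration.)** Run $j$ Picard steps for $\dot x=f(x,u_\lambda)$, starting from $0$. With this $x$ fixed, run $j$ Picard steps for $\dot P=J(x)P$ and $\dot Q=-QJ(x)$, with initial value and initial guess $I$. The exact solutions of these two linear equations are mutually inverse. The standard Picard estimates therefore give
$$\|P\|,\|Q\|\le e^{C_4T},\qquad\eta\le e^{CT}\frac{(CT)^j}{j!}. \tag{B.1}$$

**Step 2: (Newton iteration.)** Define
$$x^+=x+P\,\mathcal I(QE_1),\qquad\tilde E=J(x^+)P-\dot P,$$
$$P^+=P+P\,\mathcal I(Q\tilde E),\qquad Q^+=Q(2I-P^+Q),$$
and compute $\dot x^+$ and $\dot P^+$ by the product rule. Substitution gives
$$\begin{aligned}
E_1^+&=E_3E_1+E_2\,\mathcal I(QE_1)+O(|x^+-x|^2),\\
E_2^+&=E_3\tilde E+\tilde E\,\mathcal I(Q\tilde E),\\
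E_3^+&=\big(E_3-(P^+-P)Q\big)^2,
\end{aligned}$$
where $\tilde E=E_2+(J(x^+)-J(x))P$.

Consequently there is $\Gamma=e^{CT}$ such that, whenever $\|P\|,\|Q\|\le e^{C_4T}+1$ and $\eta\le1$,
$$\eta^+\le\Gamma\eta^2,\qquad\|P^+-P\|,\ \|Q^+-Q\|\le\Gamma\eta.$$
By (B.1), $j=O(T)$ Picard steps achieve $\Gamma\eta\le1/4$. By induction, $k$ Newton steps then give $\Gamma\eta\le4^{-2^k}$. The bounds on $P$ and $Q$ persist because $\sum_{k\ge0}4^{-2^k}<1$.

**Step 3: (Conclusion.)** By Gronwall's inequality, the output computed from $x$ differs from $\Phi(u)$ by at most
$$e^{CT}\big(\eta+\|u-u_\lambda\|_{L^\infty}\big).$$
None of the constants depends on $\lambda$. The set $K$ is bounded and equicontinuous, and its elements vanish at $0$, so $u_\lambda\to u$ uniformly on $K$. A large $\lambda$ and
$$k\le C\big(1+\log T+\log\log(1/\epsilon)\big)$$
Newton steps therefore make this error at most $\epsilon/2$.

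Each Picard or Newton step applies a bounded number of cheap operations to a bounded number of regular signals. By Lemma 3.6 and composition, the whole computation is approximated within $\epsilon/2$ by a multi-layer neural oscillator of bounded width and depth
$$O(j+k)=O\big(T+\log\log(1/\epsilon)\big).\qquad∎$$
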